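\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{\textit{Assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Fix}{\mathrm{Fix}(\mathcal{T})}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asynchronous Distributed Power Dispatch Tolerates Delays of Order $n^{2/3}$ on Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interconnected microgrids (MGs) have to coordinate their generation using outdated messages. For the asynchronous dispatch algorithm of Wang, Mei, Liu, Yi and Cao, with $n$ randomly activated MGs, quadratic costs and generation limits, the stated delay tolerance is of order $\sqrt n$ global iterations. This paper raises it to order $n^{2/3}$ without changing the algorithm. The constant depends on the maximum degree, the gains, the cost curvatures and the distance of the relaxation parameter from its delay-free bound. On expander graphs the tolerance is of order $n$. The delays may depend on the link and on the whole past. We prove a mean-square bound on the residuals and almost sure convergence at a geometric rate. We then construct networks of degree at most four on which a deterministic delay of order $n^{2/3}$ excites a parametric resonance, so that the mean of the iterates diverges for an affine instance. Hence the exponent $2/3$ is optimal for the mean-square bound.
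\end{abstract}

\begin{IEEEkeywords}
Asynchronous control, economic dispatch, operator splitting, time delay, parametric resonance.
\end{IEEEkeywords}

\section{Introduction}

In distributed dispatch, each microgrid (MG) adjusts its generation and its estimate of the price from messages sent by nearby MGs. These messages arrive late, and the MGs do not share a clock. A designer therefore needs to know how much delay a controller tolerates, and how this amount changes as the network grows.

Wang, Mei, Liu, Yi and Cao \cite{wang} proposed an asynchronous distributed algorithm for power dispatch (ASDPD). Their main theorem states that, for $n$ uniformly activated MGs and delays of at most $\chi$ global iterations, ASDPD converges almost surely if its relaxation parameter satisfies $\eta<\bar\eta/(1+2\chi/\sqrt n)$. Here $\bar\eta\in(1,2)$ is the bound for zero delay. Equivalently,
\begin{equation}\label{old}
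\chi<\frac{\bar\eta-\eta}{2\eta}\sqrt n .
\end{equation}

The related analyses fall into two groups. The first rests on the ARock theorem for nonexpansive operators \cite{arock}. It includes \cite{wang} and work on consensus optimization \cite{wu} and games \cite{yi,cenedese}, and it is the origin of the square root in \eqref{old}. The second group uses stronger structure. Feyzmahdavian and Johansson \cite{fj} allow delays proportional to the number of blocks, at a constant step size, for ARock with a pseudo-contraction. Carson and Ma \cite{carson} obtain this order for sparse positive definite linear systems, with local data read without delay. Arbitrary bounded delays are treated for coordinate descent in \cite{sun}, and for primal-dual methods under strong convexity assumptions in \cite{latafat}. Apart from these, a redesigned controller can be made stable for all constant delays \cite{li}.

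Two questions remain. First, the ARock analysis takes the active block to be independent of the vector that is read, whereas an MG always knows its own current state (see Remark~\ref{rem:indep}). Second, it is unclear whether the linear scaling of \cite{fj,carson} extends to ASDPD. This is a saddle-point iteration, and a generator that reaches a limit no longer damps the price. We address both questions on networks of bounded degree with fixed gains. The contributions are the following.
\begin{itemize}
\item For every $\eta<\bar\eta$, ASDPD converges when $\chi\le c\,n^{2/3}/\eta$ (Theorem~\ref{main}). The constant $c$ depends on the degree bound, the gains, the cost curvatures and a lower bound on $\bar\eta-\eta$, but not on $n$. Thus \eqref{old} is improved by a factor of order $n^{1/6}$ for large $n$. More generally, $n^{2/3}$ can be replaced by $n\min\{1,\sqrt{\lambda_2}\}$, where $\lambda_2$ is the algebraic connectivity.
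\item The delays may be chosen with knowledge of the past and of the active MG. Unequal activation probabilities are allowed if the relaxation parameters are scaled accordingly. The conclusion includes a mean-square bound and an almost sure geometric rate.
\item The mean-square bound fails for delays of size $C_0n^{2/3}/\eta$ on certain graphs of degree at most four (Theorem~\ref{lower}). For this bound, the worst-case tolerance is therefore of order exactly $n^{2/3}/\eta$.
\end{itemize}

Several tools are borrowed. Treating a delay as a perturbation proportional to the velocity is a standard small-gain device \cite{kao}. Applying monotonicity to time increments is the idea behind Zames--Falb multipliers \cite{zf}. The splitting of missed updates into a mean and a martingale appears in \cite{carson}, and the finite propagation of Chebyshev polynomials on graphs goes back to \cite{carne}. Parametric resonance caused by periodic coupling was studied for second-order consensus in \cite{baumann}, and loss of stability with network size in \cite{tegling}. The main new ingredients are Lemmas~\ref{split} and \ref{slow}, which limit how weakly an oscillation of the nonlinear system can be damped, and a network that attains this limit.

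Section II fixes the notation. Sections III and IV recall the dispatch problem and the algorithms. Section V proves convergence, Section VI proves sharpness, and Section VII concludes.

\section{Notations and Preliminaries}

\textit{Notations}: The communication graph is undirected, unweighted and connected. It has $n\ge4$ nodes, each of degree at most $d$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2d$. We set
\begin{equation}\label{K}
K=\max\big\{1,\ \min\{n^{1/3},\lambda_2^{-1/2}\}\big\}.
\end{equation}
The Euclidean norm is $\|\cdot\|$. For $G\succeq0$ we write $\ip{x}{y}_G=\ip{Gx}{y}$ and $\|x\|_G^2=\ip{x}{x}_G$. In particular, $\|u\|_L^2$ is the sum of $(u_i-u_j)^2$ over the edges. For a function $g$ of time, $\|g\|_2$ is its $L^2(\R)$ norm and $\hat g$ is its unitary Fourier transform.

The \emph{parameters} are $d$ and the numbers $a_{\min},a_{\max},\kappa,\sigma_\mu,\sigma_z,\sigma_g$ of Section III. Unless stated otherwise, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters. A constant $C_\eps$ may also depend on $\eps$.

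\textit{Preliminaries}: We use three known facts.
\begin{enumerate}
\item If $S$ is continuous and monotone for an inner product, then for $h>0$ the resolvent $J_h=(\mathrm{Id}+hS)^{-1}$ is defined everywhere and is nonexpansive in the associated norm \cite[Ch.~20--23]{bc}.
\item If $S$ is piecewise affine and has a zero, there are $\delta_0,C'>0$ such that $\dist(w,S^{-1}(0))\le C'\|Sw\|$ whenever $\|Sw\|\le\delta_0$ \cite{robinson}.
\item For every large even number of nodes there is a $3$-regular graph whose algebraic connectivity exceeds an absolute positive constant \cite{friedman}.
\end{enumerate}

\section{Synchronous Distributed Algorithm}

\subsection{Economic dispatch model}
MG $i$ has load $P_i^d$ and generation $P_i$. The problem is
\begin{equation}\label{ED}
\min_P\ \sum_i\Big(\tfrac12a_iP_i^2+b_iP_i\Big)\quad\text{s.t.}\quad\sum_iP_i=\sum_iP_i^d,\qquad P_i\in\Omega_i .
\end{equation}
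The $a_i$ are positive, with minimum $a_{\min}$ and maximum $a_{\max}$. Each $\Omega_i$ is a closed interval, which may be unbounded or a single point. Let $\mathcal P_\Omega$ and $N_\Omega$ be the projection onto $\Omega=\prod_i\Omega_i$ and its normal cone.

\begin{assumption}\label{A1}
Problem \eqref{ED} is feasible.
\end{assumption}

\subsection{Synchronous algorithm}
MG $i$ holds the block $w_i=(\mu_i,z_i,P_i)$ of $w=(\mu,z,P)$. The synchronous algorithm of \cite{wang} is a relaxed iteration of the map $\T w=\tilde w=(\tilde\mu,\tilde z,\tilde P)$. In the compact form analyzed there, it reads
\begin{equation}\label{Tdef}
\begin{aligned}
\tilde\mu&=\mu+\sigma_\mu(-L\mu+Lz+P-P^d),\\
\tilde z&=z-\sigma_zL(2\tilde\mu-\mu),\\
\tilde P&=\mathcal P_\Omega\big(P-\sigma_g(\diag(a)P+b+2\tilde\mu-\mu)\big).
\end{aligned}
\end{equation}
We keep the condition of \cite{wang} on the positive gains.

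\begin{assumption}\label{A2}
With $\zeta=\min\{\lambda_n^{-2},a_{\min}/a_{\max}^2\}$, we have $\kappa>1/(2\zeta)$ and
\[
\Phi=\begin{bmatrix}\sigma_\mu^{-1}I&L&I\\L&\sigma_z^{-1}I&0\\I&0&\sigma_g^{-1}I\end{bmatrix}\succeq\kappa I .
\]
\end{assumption}

The constant in \eqref{old} is $\bar\eta=2-1/(2\kappa\zeta)$. Let $\Phi_0$ be obtained from $\Phi$ by replacing $L$ with its diagonal. It is the block diagonal part of $\Phi$ with respect to the MGs, so $\|\cdot\|_{\Phi_0}\asymp\|\cdot\|_\Phi\asymp\|\cdot\|$. The \emph{residual} is $S=\mathrm{Id}-\T=(S_\mu,S_z,S_P)$. Its block $S_i$ is a $C$-Lipschitz function of the blocks within two hops of $i$.

\section{Distributed Asynchronous Algorithm}

At global iteration $k$, one MG $i_k$ reads the vector $w_k^{\rm r}=(w_{j,k-\tau_j^k})_j$ and updates its block:
\begin{equation}\label{ASDPD}
w_{i,k+1}=\begin{cases}w_{i,k}-\eta_iS_i(w_k^{\rm r}),&i=i_k,\\ w_{i,k},&i\ne i_k.\end{cases}
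\end{equation}
The point $w_0$ is deterministic, and $w_k=w_0$ for $k<0$. Let $\mathcal F_k$ contain everything that happens before $i_k$ is drawn, and let $\E_k=\E[\,\cdot\mid\mathcal F_k]$.

\begin{assumption}\label{A3}
We have $\Pr(i_k=i\mid\mathcal F_k)=p_i$, and $p_i\eta_i=\alpha>0$ for all $i$. For an integer $\chi\ge1$, the delays $\tau_j^k$ are $\mathcal F_{k+1}$-measurable with values in $\{0,\dots,\chi\}$, and $\tau^k_{i_k}=0$.
\end{assumption}

ASDPD with a constant relaxation parameter $\eta$ is the case $p_i=1/n$, $\eta_i=\eta$, $\alpha=\eta/n$. The scaling for unequal $p_i$ is that of \cite{arock}.

\begin{remark}\label{rem:indep}
The proof in \cite{wang} uses that the active block is current, and then invokes ARock. If $w_k^{\rm r}$ were fixed before $i_k$ is drawn, as in ARock, and the active block were always current, then every block would be current. We therefore use neither the ARock theorem nor \eqref{old}.
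\end{remark}

\section{Optimality and Convergence Analysis}

We first identify the quantities that the algorithm dissipates. We then bound the slow part of an arbitrary perturbed trajectory. Finally, we treat the random activations and the delays as such perturbations.

\subsection{Algorithm reformulation}
By the projection in \eqref{Tdef}, the vector $\nu=S_P/\sigma_g-\diag(a)P-b-\mu+2S_\mu$ lies in $N_\Omega(\tilde P)$. Define the local prices $\pi=\diag(a)\tilde P+b+\nu$. Then $\tilde P_i=\mathcal P_{\Omega_i}((\pi_i-b_i)/a_i)$ is a nondecreasing function of $\pi_i$. Moreover,
\begin{align}
\pi&=-\mu+2S_\mu+(\sigma_g^{-1}I-\diag(a))S_P,\label{id1}\\
S_\mu/\sigma_\mu&=L\mu-Lz-\tilde P-S_P+P^d,\label{id2}\\
S_z/\sigma_z&=L(\mu-2S_\mu).\label{id3}
\end{align}
Given two points $w,w'$, let $\Delta$ denote the difference between the values of a quantity at these points. The \emph{dissipation} is $D(w,w')=\ip{\Delta S}{\Delta w}_\Phi$.

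\begin{lemma}\label{diss}
Under Assumption~\ref{A2}, $\T$ is nonexpansive in $\|\cdot\|_\Phi$, and
\begin{gather}
2D(w,w')\ge\bar\eta\,\|\Delta S\|_{\Phi_0}^2,\label{coco}\\
\|\Delta S\|^2+\|\Delta\mu\|_L^2+\|L\Delta z\|^2+\|\Delta P\|^2+\ip{\Delta\tilde P}{\Delta\pi}\lesssim D(w,w').\label{obs}
\end{gather}
\end{lemma}

\begin{proof}
Let $Q=\diag(L,0,\diag(a))$, so that $Q\preceq\zeta^{-1}I\preceq2\Phi$. Let $U$ be the skew map $w\mapsto(-Lz-P,L\mu,\mu)$. As in \cite{wang}, \eqref{Tdef} gives $\Phi Sw=U\tilde w+Qw+(P^d,0,b+\nu)$. With $v=\Delta S$ and $\Delta w=\Delta\tilde w+v$, we obtain
\[
D=\|v\|_\Phi^2+\|\Delta\tilde w\|_Q^2+\ip{v}{\Delta\tilde w}_Q+\ip{\Delta\nu}{\Delta\tilde P},
\]
and the last term is nonnegative. Since $\ip{v}{\Delta\tilde w}_Q\ge-\frac13\|v\|_Q^2-\frac34\|\Delta\tilde w\|_Q^2$,
\[
D\ge\tfrac13\|v\|_\Phi^2+\tfrac14\|\Delta\tilde\mu\|_L^2+\tfrac14\ip{\Delta\tilde P}{\Delta\pi}.
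\]
Together with $\ip{\Delta\tilde P}{\Delta\pi}\ge a_{\min}\|\Delta\tilde P\|^2$ and \eqref{id2}, this proves \eqref{obs}.

Completing the square gives instead $2D\ge2\|v\|_\Phi^2-\frac12\|v\|_Q^2\ge\|v\|_\Phi^2$, so $\T$ is nonexpansive. With $\lambda=\lambda_n$, it also gives
\[
2D-\bar\eta\|v\|_\Phi^2\ge\tfrac1{2\zeta}\|v\|^2-\tfrac12\|v\|_Q^2
\ge\tfrac12(\lambda^2-\lambda)\|v_\mu\|^2+\tfrac12\lambda^2\|v_z\|^2\ge\sqrt{\lambda^3(\lambda-1)}\,\|v_\mu\|\|v_z\| .
\]
The norm of the adjacency matrix is at most the maximum degree, which is at most $\lambda-1$. Hence $\bar\eta(\|v\|_{\Phi_0}^2-\|v\|_\Phi^2)\le4(\lambda-1)\|v_\mu\|\|v_z\|$. The graph contains a path or a star on four nodes, so $\lambda\ge2+\sqrt2$. This implies $\lambda^3\ge16(\lambda-1)$, and \eqref{coco} follows.
\end{proof}

\subsection{Optimality of the equilibrium point}
The following fact is essentially the optimality theorem of \cite{wang}.

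\begin{lemma}\label{opt}
Under Assumption~\ref{A1}, $\Fix$ is nonempty. Each of its points has $\mu=\mu^*\mathbf1$, where $(P,\mu^*)$ is a primal-dual solution of \eqref{ED}.
\end{lemma}

\begin{proof}
The equation $Sw=0$ means that $L\mu=0$, $Lz=P^d-P$ and $-\mu\in\diag(a)P+b+N_\Omega(P)$. The second equation has a solution $z$ exactly when generation and load balance. These are therefore the KKT conditions of \eqref{ED}. They are solvable because \eqref{ED} is a feasible strongly convex quadratic program.
\end{proof}

\subsection{Damping of slow oscillations}
The exponent $2/3$ comes from the next lemma. It splits a function on the graph into a smooth part and a remainder that is dominated by the function at every node.

\begin{lemma}\label{split}
For every $u\in\R^n$ and $q\ge1$ there is a decomposition $u=u'+u''$ with
\[
\|Lu'\|\lesssim\|u\|_L/q,\qquad|u''_i|\le5\min\{|u_i|,\sqrt q\,\|u\|_L\}\quad\text{for all }i .
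\]
\end{lemma}

\begin{proof}
If $\|u\|_L=0$, take $u'=u$. Otherwise we may assume that $\|u\|_L=1$ and, after rounding down, that $q$ is an integer. For $\lambda=2d\sin^2\theta$ with $0\le\theta\le\pi/2$, put
\[
G(\lambda)=\frac1{2q+1}\sum_{|j|\le q}\cos2j\theta=\frac{\sin(2q+1)\theta}{(2q+1)\sin\theta}.
\]
This is a polynomial of degree $q$ in $\lambda$. The second expression gives $\sqrt\lambda\,|G(\lambda)|\le\sqrt{2d}/(2q+1)$. The first gives $0\le1-G(\lambda)\le\min\{2,2q\sqrt\lambda\}$.

Let $f_i=\operatorname{sign}(u_i)\max\{|u_i|-2\sqrt q,0\}$, so that $\|f\|_L\le1$. Then $u'=G(L)f$ satisfies the first claim. The vector $g=f-u'$ has zero sum, $\|g\|\le2q$ and $\|g\|_L\le2$. Join any node $i$ by a simple path to a node $j$ with $g_ig_j\le0$. Summing the increments of $g|g|$ over the edges $(l,l')$ of this path gives
\[
g_i^2\le\sum(|g_l|+|g_{l'}|)\,|g_l-g_{l'}|\le2\|g\|\,\|g\|_L\le8q .
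\]
Thus $u''=(u-f)+g$ satisfies $|u_i''|\le5\sqrt q$.

Suppose finally that $|u_i|\le\sqrt q$. By the Cauchy--Schwarz inequality, $|u_j|\le2\sqrt q$ at every node $j$ within $q$ hops of $i$. Hence $f$ vanishes at these nodes, so $u'_i=0$ and $u''_i=u_i$.
\end{proof}

Call a locally absolutely continuous path $x:\R\to\R^{3n}$ \emph{admissible} if $s=S(x)$ and $e=\dot x+s$ belong to $L^2(\R)$. Thus $x$ solves $\dot x=-S(x)+e$. For $h_0\ge1$ define
\[
\Gamma(\omega)=\min\{K,\ |\omega|^{-1/3},\ h_0^{-2/3}|\omega|^{-1}\}.
\]
Direct inspection shows that
\begin{equation}\label{Gam}
\min\{1,(h_0\omega)^{-2}\}\le\Gamma(\omega)^2\le\frac{2K^2}{1+\omega^2},\qquad\int_\R\Gamma^2\,d\omega\le8h_0^{-1/3}.
\end{equation}

\begin{lemma}\label{slow}
Under Assumption~\ref{A2}, for all $\eps\in(0,1)$, $h_0\ge1$ and admissible $x$,
\[
\int_{|\omega|\le1/h_0}\|\hat s\|^2d\omega\le\eps\|s\|_2^2+C_\eps\int_\R\Gamma^2\|\hat e\|^2d\omega .
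\]
\end{lemma}

\begin{proof}
\emph{Step 1: window averages.} Fix once and for all a nonzero smooth real function $\varphi$ supported in $(0,1)$. For $t\in\R$, $h\ge1$ and $j\in\{0,1\}$, let $[g]_j=\int_0^1\varphi^{(j+2)}(r)g(t+hr)\,dr$. We write $\mu,z,P,\tilde P,\pi$ for the values of these quantities along $x$, and set
\[
X=\sum_{j=0}^1\big(\|[x]_j\|/h+\|[s]_j\|\big),\qquad\bar D=\int_0^1\!\!\int_0^1D\big(x(t+hr),x(t+hr')\big)\,dr\,dr'.
\]
The kernels have mean zero. Hence any seminorm of $[g]_j$ is at most $C$ times the average seminorm of $g(t+hr)-g(t+hr')$. By \eqref{obs} and \eqref{id1},
\begin{equation}\label{w1}
\|[s]_j\|+\|[P]_j\|+\|[\tilde P]_j\|+\|L[z]_j\|+\|[\mu]_j\|_L+\|[\pi]_j\|_L+\|[\pi+\mu]_j\|\lesssim\bar D^{1/2}.
\end{equation}
We also have, for $j,l\in\{0,1\}$,
\begin{equation}\label{w2}
\sum_i|[\tilde P_i]_j|\,|[\pi_i]_l|\lesssim\bar D .
\end{equation}
To see this, take four times $t_1,\dots,t_4$ in the window. Among them, $\tilde P_i$ is largest where $\pi_i$ is largest, and smallest where $\pi_i$ is smallest. So $|\tilde P_i(t_1)-\tilde P_i(t_2)|\,|\pi_i(t_3)-\pi_i(t_4)|$ is at most the sum of the nonnegative products $\Delta\tilde P_i\Delta\pi_i$ over the six pairs of times. Averaging over the times, summing over $i$ and using \eqref{obs} gives \eqref{w2}.

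\emph{Step 2: the coupling term.} Let $I_{jl}=\ip{L[z]_j}{[\pi]_l}$ and $K_h=\min\{h^{1/3},K\}$. We claim that
\begin{equation}\label{coupling}
|I_{jl}|\le\eps hX^2+C_\eps K_h\bar D .
\end{equation}
By \eqref{w1}, $|I_{jl}|\lesssim\|[z]_j\|_L\bar D^{1/2}$. Moreover, $\|[z]_j\|_L^2$ is bounded both by $\|L[z]_j\|^2/\lambda_2$ and by $hX\|L[z]_j\|$. Therefore
\[
|I_{jl}|\lesssim\lambda_2^{-1/2}\bar D\qquad\text{and}\qquad|I_{jl}|\lesssim(hX^2)^{1/4}(h^{1/3}\bar D)^{3/4}.
\]
By Young's inequality, it remains to obtain the factor $n^{1/3}$ when $h\ge n$. Apply Lemma~\ref{split} to $u=[\pi]_l$ with $q=h^{2/3}n^{-1/3}\ge1$. By \eqref{id2} and \eqref{id3}, $\|L[z]_j+[\tilde P]_j\|\lesssim X$. Using \eqref{w2} for the last term below, we get
\begin{align*}
|I_{jl}|&\le|\ip{[z]_j}{Lu'}|+|\ip{L[z]_j+[\tilde P]_j}{u''}|+|\ip{[\tilde P]_j}{u''}|\\
&\lesssim\big(h/q+\sqrt{nq}\big)X\bar D^{1/2}+\bar D .
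\end{align*}
Here $h/q=\sqrt{nq}=(hn)^{1/3}\le h^{1/2}n^{1/6}$. This proves \eqref{coupling}.

\emph{Step 3: the residual.} Integration by parts gives $h[s]_0=[x]_1+h[e]_0$, and hence
\[
h\|[s]_0\|^2\le\ip{[s]_0}{[x]_1}+hX\|[e]_0\|.
\]
By \eqref{id2}, \eqref{id3}, \eqref{w1} and \eqref{w2}, the three components of the inner product are
\begin{align*}
\ip{[s_P]_0}{[P]_1}&=O(\bar D),\\
\ip{[s_z]_0}{[z]_1}&=-\sigma_zI_{10}+O(\bar D),\\
\ip{[s_\mu]_0}{[\mu]_1}&=\sigma_\mu I_{01}-\sigma_\mu\ip{[s_P]_0}{[\mu]_1}+O(\bar D).
\end{align*}
Since $[s_P]_0=[P]_1/h+[e_P]_0$, we have $|\ip{[s_P]_0}{[\mu]_1}|\lesssim X\bar D^{1/2}+hX\|[e]_0\|$. Now use \eqref{coupling}, Young's inequality and $h,K_h\ge1$. After rescaling $\eps$,
\begin{equation}\label{window}
\|[s]_0\|^2\le\eps X^2+C_\eps\big(K_h\bar D/h+\|[e]_0\|^2\big).
\end{equation}

\emph{Step 4: integration over windows.} Integrate \eqref{window} with respect to $dt\,dh/h$ over $t\in\R$ and $h\ge h_0$. By Plancherel's theorem, the left side dominates a constant times $\int_{|\omega|\le1/h_0}\|\hat s\|^2$, because $\int_1^\infty|\widehat{\varphi''}(r)|^2dr/r>0$.

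After an integration by parts, every vector in $X$, as well as $[e]_0$, is a window average of $s$, $e$ or $s-e$ with kernel $\varphi'$, $\varphi''$ or $\varphi'''$. The corresponding Fourier multipliers are $O(\min\{h|\omega|,1/(h|\omega|)\})$. By \eqref{Gam}, the integral of $\|[e]_0\|^2$ is thus $O(\int\Gamma^2\|\hat e\|^2)$, and that of $X^2$ is $O(\|s\|_2^2+\int\Gamma^2\|\hat e\|^2)$.

It remains to treat $\bar D$. For any lag $r$,
\[
\int_\R D(x(t+r),x(t))\,dt=\operatorname{Re}\int_\R|\mathrm e^{\mathrm i\omega r}-1|^2\,\frac{\hat s^*\Phi(\hat e-\hat s)}{\mathrm i\omega}\,d\omega .
\]
Since $\hat s^*\Phi\hat s$ is real, it contributes nothing. Hence $\int\bar D\,dt\lesssim\int\min\{h^2|\omega|,|\omega|^{-1}\}\|\hat s\|\|\hat e\|\,d\omega$. Furthermore,
\[
\int_{h_0}^\infty K_h\min\{h^2|\omega|,|\omega|^{-1}\}\,\frac{dh}{h^2}\lesssim\Gamma(\omega).
\]
Indeed, splitting at $h=1/|\omega|$ gives the bounds $K$ and $|\omega|^{-1/3}$, and the integrand is at most $h^{-5/3}/|\omega|$, which gives the third bound. The integral of $K_h\bar D/h$ is therefore $O\big(\|s\|_2(\int\Gamma^2\|\hat e\|^2)^{1/2}\big)$. Young's inequality and a rescaling of $\eps$ finish the proof.
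\end{proof}

We next turn this estimate into a supply of comparison points with small residual. By \eqref{coco}, $S$ is monotone for $\ip{\cdot}{\cdot}_\Phi$, so its resolvent $J_h$ is available.

\begin{lemma}\label{resolvent}
Let Assumption~\ref{A2} hold and $\eps\in(0,1)$. There is $h\ge1$, depending only on $\eps$ and the parameters, and a function $W$ with
\[
0\le W(\omega)\le\frac{C_\eps K^2}{1+\omega^2},\qquad\int_\R W\,d\omega\le\eps,
\]
such that every admissible $x$ satisfies $\|S(J_hx)\|_2^2\le\eps\|s\|_2^2+\int W\|\hat e\|^2d\omega$.
\end{lemma}

\begin{proof}
Let $y=S(J_hx)$, so that $x=J_hx+hy$. Monotonicity at the points $x(t+r)$ and $J_hx(t)$ gives
\[
\ip{s(t+r)-y(t)}{\,hy(t)+x(t+r)-x(t)}_\Phi\ge0 .
\]
For $r=0$ this yields $\|y(t)\|_\Phi\le\|s(t)\|_\Phi$. Now average over $r\in[0,h]$, divide by $h$ and integrate in $t$. We get
\[
\|y\|_2^2\lesssim\|s\|_2\Big(\Big\|\frac1h\int_0^hs(\cdot+r)\,dr\Big\|_2+\sup_{0\le r\le h}\frac{\|x(\cdot+r)-x\|_2}h\Big)
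\lesssim\|s\|_2\Big(\int\min\{1,(h\omega)^{-2}\}(\|\hat s\|^2+\|\hat e\|^2)\Big)^{1/2}.
\]
Take $h=h_0/\sqrt{\eps_1}$ with $\eps_1\in(0,1)$. The frequencies $|\omega|>1/h_0$ of $s$ contribute at most $\eps_1\|s\|_2^2$ to the last integral. Lemma~\ref{slow} and \eqref{Gam} then give
\[
\|y\|_2^2\le C\sqrt{\eps_1}\,\|s\|_2^2+C_{\eps_1}\int\Gamma^2\|\hat e\|^2 .
\]
Choose $\eps_1$ so that $C\sqrt{\eps_1}\le\eps$, and set $W=C_{\eps_1}\Gamma^2$. Since $C_{\eps_1}$ does not depend on $h_0$, \eqref{Gam} allows us to choose $h_0$ so that $\int W\le\eps$.
\end{proof}

\subsection{Convergence of the asynchronous algorithm}

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold and that $\eta_i\le\bar\eta-\delta$ for all $i$, where $\delta>0$. There are $c,C>0$, depending only on the parameters and $\delta$, such that the condition
\begin{equation}\label{new}
\alpha\chi K\le c
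\end{equation}
implies the following.
\begin{enumerate}
\item The residuals satisfy
\begin{equation}\label{ms}
\alpha\sum_{k\ge0}\E\|Sw_k\|^2\le C\dist(w_0,\Fix)^2 .
\end{equation}
\item With probability one, $w_k$ converges to a point $w_\infty\in\Fix$, so $(P_k,\mu_k)$ converges to a primal-dual solution of \eqref{ED}. Moreover, $\sup_k\gamma^{-k}\|w_k-w_\infty\|<\infty$ almost surely, for a deterministic $\gamma<1$ that may depend on the whole instance.
\end{enumerate}
For uniform activation, \eqref{new} holds whenever $\chi\le c\,n^{2/3}/\eta$ or $\chi\le c\,n\min\{1,\sqrt{\lambda_2}\}/\eta$.
\end{theorem}

\begin{proof}
In this proof the constants may also depend on $\delta$. Put $\tau=\alpha\chi$. We take $c\le1$, so that $\alpha\le\tau\le\tau K\le c\le1$. Let $s_k=Sw_k$ and $\xi_k=w_{k+1}-w_k$, and let $w^*$ be a point of $\Fix$ nearest to $w_0$. For later use we allow any deterministic history $w_{-\chi},\dots,w_0$, and set
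\[
H=\|w_0-w^*\|+\sum_{l=-\chi}^{-1}\|\xi_l\| .
\]

\emph{Step 1: moments.} Let $\rho_l=(\|\xi_{j,l}\|)_j\in\R^n$. Let $\beta_{i,k}$ be the sum of $\rho_{j,l}$ over $k-\chi\le l<k$ and over all $j$ within two hops of $i$. Then $\beta_k$ is $\mathcal F_k$-measurable, and $\|S_i(w_k^{\rm r})-s_{i,k}\|\lesssim\beta_{i,k}$ whatever the delays are. As $p_i\eta_i=\alpha$ and only one block moves,
\begin{equation}\label{mom}
\begin{gathered}
\|\E_k\xi_{i,k}+\alpha s_{i,k}\|\lesssim\alpha\beta_{i,k},\qquad\|\E_k\rho_k\|\lesssim\alpha(\|s_k\|+\|\beta_k\|),\\
\E_k\|\xi_k\|_\Phi^2\le\alpha(\bar\eta-\delta)\big(\|s_k\|_{\Phi_0}+C\|\beta_k\|\big)^2 .
\end{gathered}
\end{equation}
Define $R=\alpha\sum_{k\ge0}\E\|s_k\|^2$ and $R_\beta=\alpha\sum_{k\ge0}\E\|\beta_k\|^2$. By \eqref{mom}, $\sum_{k\ge0}\E\|\xi_k\|^2\lesssim R+R_\beta$.

Assume for now that all delays vanish from some deterministic iteration on. From then on \eqref{mom} holds without the terms in $\beta_k$, and \eqref{coco} gives
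\[
\E_k\|w_{k+1}-w^*\|_\Phi^2\le\|w_k-w^*\|_\Phi^2-\alpha\delta\|s_k\|_{\Phi_0}^2 .
\]
Each $w_k$ is a bounded random variable. Hence $R$, $\sum_k\E\|\xi_k\|^2$ and $R_\beta$ are finite.

We have $\|\beta_k\|\lesssim\|\sum_{l=k-\chi}^{k-1}\rho_l\|$. For $l\ge0$, split $\rho_l$ into $\E_l\rho_l$ and a martingale difference. Orthogonality and \eqref{mom} give
\[
\E\|\beta_k\|^2\lesssim(\chi\alpha^2+\alpha)\sum_{l=\max\{0,k-\chi\}}^{k-1}\E(\|s_l\|^2+\|\beta_l\|^2)+H^2\mathbf1_{\{k<\chi\}} .
\]
Summing over $k$, we obtain
\begin{equation}\label{Rb}
R_\beta\lesssim\tau(R+R_\beta+H^2).
\end{equation}

\emph{Step 2: a continuous path.} Let $x(t)=w^*$ for $t\le-1$ and $x(\alpha k)=w_k$ for $k\ge0$, and interpolate linearly. This path is almost surely admissible, and $\E\|s\|_2^2\lesssim R+R_\beta+H^2$. On $[\alpha k,\alpha k+\alpha)$,
\[
e(t)=(\xi_k-\E_k\xi_k)/\alpha+(\E_k\xi_k/\alpha+s_k)+(S(x(t))-s_k).
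\]
Let $\rho(t)=\rho_k/\alpha$ on this interval, and $\rho(t)=0$ for $t<0$. By \eqref{mom}, we can write $e=e^{(1)}+e^{(2)}+e^{(3)}$ as follows. The function $e^{(1)}$ is the first term above. The function $e^{(2)}$ satisfies
\[
\|e^{(2)}_i(t)\|\lesssim\sum_{j\text{ within two hops of }i}\ \int_{t-2\tau}^t\rho_j(r)\,dr .
\]
The function $e^{(3)}$ accounts for the interval $[-1,0]$ and for the history. It is supported in $[-1,1]$ and has norm $O(H)$, so $\int W\|\hat e^{(3)}\|^2\lesssim H^2$, where $W$ is from Lemma~\ref{resolvent}.

Suppose that a step function $g$ takes the values $g_k/\alpha$ on these intervals, where the $g_k$ are martingale differences. Orthogonality then gives $\E\|\hat g(\omega)\|^2\le\sum_k\E\|g_k\|^2$ for almost every $\omega$. In particular,
\[
\E\int W\|\hat e^{(1)}\|^2\lesssim\eps(R+R_\beta).
\]
Let $\psi(t)=\mathrm e^{-t}\mathbf1_{\{t\ge0\}}$. Convolution with $\psi$ has a multiplier of squared modulus $1/(1+\omega^2)$. Since $\psi\ge0$,
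\[
\int W\|\hat e^{(2)}\|^2\le C_\eps K^2\|\psi*e^{(2)}\|_2^2\le C_\eps K^2\tau^2\|\psi*\rho\|_2^2 .
\]
Split $\rho$ into its conditional mean and its martingale part. Use \eqref{mom} for the former, and the bound on $\E\|\hat g\|^2$ for the latter. This yields $\E\|\psi*\rho\|_2^2\lesssim R+R_\beta$.

Put $y_k=S(J_hw_k)$. The map $S\circ J_h$ is $C$-Lipschitz, so Lemma~\ref{resolvent} now gives
\begin{equation}\label{ysum}
\alpha\sum_{k\ge0}\E\|y_k\|^2\lesssim(\eps+C_\eps K^2\tau^2+\alpha)(R+R_\beta)+H^2 .
\end{equation}

\emph{Step 3: comparison with synchronous trajectories.} Let $N=\lceil h^2/\alpha\rceil$ and fix $k_0\ge0$. Given an $\mathcal F_{k_0}$-measurable point $v_{k_0}$, define $v_{k+1}=v_k-\alpha Sv_k$. The map $\mathrm{Id}-\alpha S$ is nonexpansive in $\|\cdot\|_\Phi$, so $\|Sv_k\|_\Phi$ is nonincreasing. For $u_k=w_k-v_k$, \eqref{coco} and \eqref{mom} give
\begin{align*}
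\E_k\|u_{k+1}\|_\Phi^2\le{}&\|u_k\|_\Phi^2-\alpha\bar\eta\|s_k-Sv_k\|_{\Phi_0}^2+\alpha(\bar\eta-\delta)(\|s_k\|_{\Phi_0}+C\|\beta_k\|)^2\\
&+C\alpha\|\beta_k\|\|u_k\|+C\alpha^2(\|s_k\|+\|\beta_k\|+\|Sv_k\|)\|Sv_k\|\\
\le{}&(1+1/N)\|u_k\|_\Phi^2-\tfrac12\alpha\delta\|s_k\|_{\Phi_0}^2+C\alpha\big(\|Sv_{k_0}\|^2+h^2\|\beta_k\|^2\big).
\end{align*}
Iterate this $N$ times. Since $(1+1/N)^N\le3$ and $\alpha N\le2h^2$,
\[
\alpha\sum_{k=k_0}^{k_0+N-1}\E\|s_k\|^2\lesssim\E\|u_{k_0}\|^2+h^2\E\|Sv_{k_0}\|^2+h^2\alpha\sum_{k=k_0}^{k_0+N-1}\E\|\beta_k\|^2 .
\]
The choice $k_0=0$, $v_0=w^*$ bounds the first $N$ terms of $R$ by $C(H^2+h^2R_\beta)$. For the other terms, choose $v_{k_0}=J_hw_{k_0}$, so that $u_{k_0}=hy_{k_0}$ and $Sv_{k_0}=y_{k_0}$. Sum over all $k_0\ge0$ and divide by $N$. Every $k\ge N$ is counted $N$ times, so
\[
R\lesssim\alpha\sum_{k\ge0}\E\|y_k\|^2+h^2R_\beta+H^2 .
\]
Combining this with \eqref{Rb}, \eqref{ysum} and \eqref{new}, we get
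\[
R+R_\beta\le(C\eps+C_\eps c)(R+R_\beta)+C_\eps H^2 .
\]
Choose first $\eps$ and then $c$ so that $C\eps+C_\eps c\le1/2$. Then
\begin{equation}\label{final}
R+R_\beta+\sum_{k\ge0}\E\|\xi_k\|^2\lesssim H^2 .
\end{equation}
The constant does not depend on the iteration at which the delays were switched off. Letting that iteration tend to infinity proves \eqref{final} for all delays allowed by Assumption~\ref{A3}. For a constant history, this is assertion 1).

\emph{Step 4: geometric convergence.} Let $Z_k=\|s_k\|^2+\sum_{l=k-\chi}^{k-1}\|\xi_l\|^2$ and $\Psi_k=\E_k\sum_{l\ge k}Z_l$. Then $\Psi_k\ge Z_k$ and $\E_k\Psi_{k+1}=\Psi_k-Z_k$. Apply \eqref{final} conditionally on $\mathcal F_k$, with history $w_{k-\chi},\dots,w_k$. Since $S$ is piecewise affine, fact 2) of Section II provides deterministic, instance-dependent constants $\delta_0>0$ and $C''\ge2$ such that $\Psi_k\le C''Z_k$ whenever $\|s_k\|\le\delta_0$.

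Let $\gamma^2=1-1/C''$, and let $N_k$ count the indices $0\le l<k$ with $\|s_l\|\le\delta_0$. Then $\gamma^{-2N_k}\Psi_k$ is a nonnegative supermartingale, so it is almost surely bounded. By \eqref{ms}, $s_k\to0$ almost surely, so $k-N_k$ is almost surely bounded too. As $\|\xi_k\|^2\le\Psi_{k+1}$, we conclude that $\sup_k\gamma^{-k}\|\xi_k\|<\infty$ almost surely. Thus $w_k$ converges geometrically to a zero of $S$, and Lemma~\ref{opt} gives assertion 2). The last statement of the theorem follows from \eqref{K} and $\alpha=\eta/n$.
\end{proof}

\begin{remark}
For fixed parameters and $\delta$, condition \eqref{new} contains \eqref{old} once $n$ is large. We have not evaluated $c$, so we claim no improvement for a given small network or for degrees that grow with $n$. Note also that an MG updates once in $n$ global iterations on average. Measured in local update periods, the tolerance is $c/(\eta K)$.
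\end{remark}

\section{Case Study: Sharpness of the Delay Bound}

We now exhibit a network with one weakly damped oscillation. A delay acts on this oscillation like additional inertia, and switching the delay on and off at the right phases feeds energy into it.

\subsection{System configuration}
Let $n$ be large and $m=\lceil n^{1/3}\rceil$. Take two $3$-regular graphs $\Cl_1,\Cl_2$ as in fact 3) of Section II, with $|\Cl_1|=2m$. Join a node of $\Cl_1$ to a node of $\Cl_2$ by a path with $m$ or $m+1$ interior nodes, chosen so that the remaining number of nodes $n_2=|\Cl_2|\asymp m^3$ is even. The maximum degree is four.

All MGs have $a_i=a>0$ and $b_i=1$. The loads are $P_i^d=2$ on $\Cl_1$ and $P_i^d=1$ elsewhere. We consider two choices of limits.
\begin{itemize}
\item In the \emph{affine instance}, $\Omega_i=\R$ on $\Cl_1$ and $\Omega_i=\{1\}$ elsewhere.
\item In the \emph{compact instance}, $\Omega_i=[0,3]$ on $\Cl_1$ and $\Omega_i=[0,1]$ elsewhere.
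\end{itemize}
Both have the fixed point $w^*=(-(2a+1)\mathbf1,0,P^d)$. In the compact instance the upper limits outside $\Cl_1$ are strictly active, so the two maps $\T$ agree near $w^*$. We fix $\kappa$ and gains that satisfy Assumption~\ref{A2} on every graph of degree at most four. For example, $\kappa>\max\{32,a/2\}$ and gains at most $1/(\kappa+9)$ will do.

\subsection{The slow oscillation}
For $g\in\R^n$, let $\bar g_j$ be its mean on $\Cl_j$. Put $\Pi g=\sqrt{n_2}\,\bar g_2$ and $\osc(g)=\|(g-\bar g_2)|_{\Cl_2}\|$. The spectral gaps of the clusters and the Cauchy--Schwarz inequality along the path give
\begin{equation}\label{g1}
\|(g-\bar g_j)|_{\Cl_j}\|\lesssim\|g\|_L,\qquad|\bar g_2-\bar g_1|+\max_{i\notin\Cl_2}|g_i-\bar g_1|\lesssim\sqrt m\,\|g\|_L .
\end{equation}
Only $O(m)$ nodes lie outside $\Cl_2$. Hence $\|g-\bar g_2\mathbf1\|\lesssim m\|g\|_L$, so $\lambda_2\gtrsim m^{-2}$. For the same reason,
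\begin{equation}\label{g2}
|\Pi g|\lesssim\|g\|/m\qquad\text{if $g$ has zero sum.}
\end{equation}
The number $\sqrt{n_2}\,\Pi Lg$ is the difference of $g$ across the edge leaving $\Cl_2$. By \eqref{g2} it is $O(\sqrt m\,\|Lg\|)$. On $\Cl_2$, the vector $Lg$ differs from the internal Laplacian of $\Cl_2$ applied to $g$ only by this number, at one node. Consequently,
\begin{equation}\label{g3}
|\Pi Lg|\lesssim\|g\|_L/\sqrt n,\qquad\osc(g)\lesssim\sqrt m\,\|Lg\| .
\end{equation}

Let $y$ be the zero-sum solution of $Ly=\mathbf1_{\Cl_2}/n_2-\mathbf1_{\Cl_1}/(2m)$. It changes by one across each edge of the path, always in the same direction, so $\|y\|^2\gtrsim m^3$. Also $\|y\|_L^2=\bar y_2-\bar y_1\lesssim\sqrt m\,\|y\|_L$, and therefore $\|y\|^2\asymp m^3$.

Let $u$ solve $Lu=y$ with $\bar u_1=0$. Then $\bar u_2=\ip{Ly}{u}=\|y\|^2$ and $\|u\|_L^2\le\|y\|^2/\lambda_2\lesssim m^5$. By \eqref{g1}, $\|u-\bar u_2\mathbf1_{\Cl_2}\|\lesssim m^{7/2}$, so $\|u\|=\sqrt{n_2}\,\|y\|^2(1+O(1/m))$. Set
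\[
u_\circ=u/\|u\|,\qquad y_\circ=y/\|y\|,\qquad\varpi=\|y\|/\|u\|\asymp m^{-3}.
\]
The preceding estimates give, for all $g$,
\begin{equation}\label{modes}
\begin{gathered}
Lu_\circ=\varpi y_\circ,\qquad\|u_\circ\|_L+\|u_\circ|_{\Cl_1}\|+\|Ly_\circ\|\lesssim m^{-2},\qquad\ip{u_\circ}{g}=\Pi g+O(\|g\|/m),\\
\ip{Ly_\circ}{g}=\varpi\ip{u_\circ}{g}+O\big(m^{-4}\|g\|+m^{-2}\|g|_{\Cl_1}\|\big).
\end{gathered}
\end{equation}

\subsection{Resonance under time-varying delays}

\begin{theorem}\label{lower}
There are $C_0$ and $n_0$, depending only on the parameters, with the following property. Let $n\ge n_0$, let the activation be uniform, and let $\eta\in(0,2)$. On the network above there is a deterministic schedule of link delays, bounded by $\chi\le C_0n^{2/3}/\eta$ and with nondecreasing read times, such that:
\begin{enumerate}
\item in the affine instance started at $w^*+(u_\circ,0,0)$, the sequence $\E\mu_k$ is unbounded and $\|\E Sw_k\|$ grows exponentially;
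\item in the compact instance, there is no finite $C$ for which \eqref{ms} holds for all $w_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha=\eta/n$, $\chi=\lceil\Lambda/(\alpha m)\rceil$ and $\tau=\alpha\chi$, where $\Lambda\ge1$ is a constant to be chosen. We take $n$ large in terms of $\Lambda$, so that $\Lambda/m\le\tau\le2\Lambda/m$. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $\Lambda$ or $\eta$. The symbol $o(\cdot)$ refers to $n\to\infty$ with $\Lambda$ fixed, uniformly in $\eta$ and in the schedule.

At iteration $k$, the MGs in $\Cl_2$ receive all other blocks with a deterministic delay $t_k\le\chi$. The remaining MGs have no delay. Consider the affine instance. Let $M$ be the linear part of $S$. Let $M'$ be obtained from $M$ by setting to zero its diagonal blocks and all rows of MGs outside $\Cl_2$. The mean $x_k=\E w_k-w^*$ obeys
\[
x_{k+1}=x_k+\alpha(-s_k+e_k),\qquad s_k=Mx_k,\qquad e_k=M'(x_k-x_{k-t_k}).
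\]
The vector $e_k=(e_\mu,e_z,0)$ is supported on $\Cl_2$. In Steps 1--3 we write $x_k=(\mu_k,z_k,P_k)$ and $D_k=\ip{Mx_k}{x_k}_\Phi$. On $\Cl_1$ we have $\Delta\pi_i=a\Delta\tilde P_i$. So \eqref{obs} and \eqref{id1} give
\begin{equation}\label{l0}
\|s_k\|+\|\mu_k\|_L+\|\mu_k|_{\Cl_1}\|+\|Lz_k\|+\|P_k\|\lesssim\sqrt{D_k}.
\end{equation}
Outside $\Cl_1$, the entries of $P_k$ stay zero.

\emph{Step 1: the delay term.} Suppose that $\|e_l\|\le\|s_l\|$ for $0\le l<k$. For these $l$ we have $\|x_{l+1}-x_l\|\le2\alpha\|s_l\|$ and $\|s_{l+1}\|\ge(1-C\alpha)\|s_l\|$. Since $\tau=o(1)$ and the history is constant, it follows that $\|x_l-x_k\|\lesssim\tau\|s_k\|$ for $k-\chi\le l\le k$. Hence $\|e_k\|\lesssim\tau\|s_k\|$, which closes the induction. As $\ip{Mx}{x}_\Phi^{1/2}$ is a seminorm bounded by $C\|x\|$, we also get $D_l\lesssim D_k$ for $k-\chi\le l\le k$.

Put $Y_k=\Pi\mu_k$ and $Z_k=\Pi z_k$. By \eqref{id2}, \eqref{id3}, \eqref{g2} and \eqref{g3},
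\[
|\Pi s_{\mu,k}|\lesssim\sqrt{D_k}/m,\qquad|\Pi s_{z,k}|\lesssim\sqrt{D_k/n}.
\]
Since $\tau\ge1/m$, both $Y_k-Y_{k-t_k}$ and $Z_k-Z_{k-t_k}$ are $O(\tau^2\sqrt{D_k})$.

The $(\mu,z)$ blocks of $M$ are linear combinations of $L$ and $L^2$. Consider their off-diagonal parts, and sum each column over the rows in $\Cl_2$. Apart from $O(1)$ columns near the edge leaving $\Cl_2$, the sums equal $-3$ and $-12$, respectively, for columns in $\Cl_2$, and zero for the others. Thus $\Pi e_\mu$ and $\Pi e_z$ are fixed linear combinations of $Y_k-Y_{k-t_k}$ and $Z_k-Z_{k-t_k}$, up to $O(\tau\sqrt{D_k/n})$. Therefore
\begin{equation}\label{l1}
\|e_k\|\lesssim\tau\sqrt{D_k},\qquad|\Pi e_\mu|+|\Pi e_z|\lesssim\tau^2\sqrt{D_k}.
\end{equation}
This improves the bound on $Z_k-Z_{k-t_k}$ to $O(\tau(n^{-1/2}+\tau^2)\sqrt{D_k})$. Reading off the coefficient of $Y$ from \eqref{id2}, we obtain
\begin{equation}\label{l2}
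\Pi e_\mu=-3\sigma_\mu(Y_k-Y_{k-t_k})+O(m^{-2}\sqrt{D_k}).
\end{equation}

\emph{Step 2: oscillator coordinates and energy.} Let $z_k^\circ$ be $z_k$ minus its mean over all nodes, and define
\[
A_k=\frac{\ip{u_\circ}{\mu_k}}{\sqrt{\sigma_\mu}},\qquad B_k=\frac{\ip{y_\circ}{z_k}}{\sqrt{\sigma_z}},\qquad V_k=\|(\mu_k,z_k^\circ,P_k)\|_\Phi^2,\qquad\omega_0=\sqrt{\sigma_\mu\sigma_z}\,\varpi .
\]
Then $|A_k|+|B_k|\lesssim\sqrt{V_k}$ and $Y_k=\sqrt{\sigma_\mu}A_k+O(\sqrt{V_k}/m)$.

If $f$ is supported on $\Cl_2$, then $\ip{g}{f}=\Pi g\,\Pi f+O(\osc(g)\|f\|)$. We apply this with $f=e_\mu$ or $e_z$, and with the following bounds from \eqref{g1}--\eqref{l0}:
\[
\begin{array}{c|cccc}
g&u_\circ&y_\circ&\mu_k&z_k^\circ\\\hline
\Pi g&1+O(1/m)&O(1/m)&Y_k&O(\sqrt{V_k}/m)\\
\osc(g)&O(m^{-2})&O(m^{-3/2})&O(\sqrt{D_k})&O(\sqrt{mD_k})
\end{array}
\]
Using also \eqref{id2}, \eqref{id3}, \eqref{modes} and \eqref{l1}, we find
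\begin{align}
(A_{k+1}-A_k)/\alpha&=\omega_0B_k+\Pi e_\mu/\sqrt{\sigma_\mu}+O(m^{-2}\sqrt{D_k}),\label{lA}\\
(B_{k+1}-B_k)/\alpha&=-\omega_0A_k+O(m^{-2}\sqrt{D_k}+m^{-4}\sqrt{V_k}),\label{lB}\\
(V_{k+1}-V_k)/\alpha&=-(2+o(1))D_k+2Y_k\Pi e_\mu/\sigma_\mu+O(m^{-2}\sqrt{V_kD_k}).\label{lV}
\end{align}
For \eqref{lV}, note that $(0,\mathbf1,0)$ lies in $\ker M$ and is $\Phi$-orthogonal to $(\mu_k,z_k^\circ,P_k)$. The off-diagonal blocks of $\Phi$, the terms in $\osc$ and the quadratic term contribute $O((\tau\sqrt m+\alpha)D_k)=o(D_k)$.

By \eqref{l1} and \eqref{lV},
\begin{equation}\label{lV2}
V_{k+1}-V_k\le\alpha(-D_k+C\tau^4V_k).
\end{equation}
Now let $F_k=2(A_k^2+B_k^2)-V_k$. In its increment the terms in $\omega_0$ cancel, and Young's inequality gives
\[
(F_{k+1}-F_k)/\alpha\ge2Y_k\Pi e_\mu/\sigma_\mu+D_k-Cm^{-4}V_k .
\]
Insert \eqref{l2} and use $-2Y(Y-Y')=Y'^2-Y^2-(Y-Y')^2$. Since $(Y_k-Y_{k-t_k})^2=o(D_k)$,
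\begin{equation}\label{lF}
F_{k+1}-F_k\ge\alpha\big(3(Y_{k-t_k}^2-Y_k^2)-Cm^{-4}V_k\big).
\end{equation}

\emph{Step 3: one cycle.} Suppose that $F_{k_0}>0$. Put $r^2=A_{k_0}^2+B_{k_0}^2$, so that $V_{k_0}<2r^2$. Consider the next $2\pi/(\alpha\omega_0)$ iterations. As $\tau^4/\omega_0=o(1)$, \eqref{lV2} shows that $V_k\le3r^2$ and $\alpha\sum D_k\lesssim r^2$ on this range, for any schedule. The terms other than the rotation in \eqref{lA} and \eqref{lB} therefore add up to at most
\[
C\alpha\sum\big(\tau^2\sqrt{D_k}+m^{-4}\sqrt{V_k}\big)\lesssim(\tau^2m^{3/2}+m^{-1})\,r=o(r).
\]
Since also $\alpha\omega_0=o(1)$, the pair $(A_k,B_k)$ stays within $o(r)$ of the rotation of $(A_{k_0},B_{k_0})$ through the angle $\alpha\omega_0(k-k_0)$.

Within half a turn, this exact rotation crosses the $A$-axis. Let $k_1$ be the first iteration at or after the crossing, and let $k_2=k_1+\lceil\pi/(2\alpha\omega_0)\rceil$. Set
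\[
t_k=0\quad(k_0\le k<k_1),\qquad t_k=\min\{k-k_1,\chi\}\quad(k_1\le k<k_2).
\]
In $\chi$ iterations the rotation advances by the angle $\tau\omega_0=o(1)$. Hence
\[
\sum_{k=k_0}^{k_2-1}(Y_{k-t_k}^2-Y_k^2)=\chi Y_{k_1}^2-\sum_{k=k_2-\chi}^{k_2-1}Y_k^2=\chi(\sigma_\mu+o(1))r^2 .
\]
Summing \eqref{lF}, we get $F_{k_2}-F_{k_0}\ge(3\sigma_\mu-o(1))\tau r^2-C_1r^2/m$, where $C_1$ does not depend on $\Lambda$. Choose $\Lambda=\max\{1,C_1/\sigma_\mu\}$. Since $r^2\ge F_{k_0}/2$, for large $n$ we have
\[
F_{k_2}\ge(1+\sigma_\mu\tau/2)F_{k_0}.
\]

\emph{Step 4: conclusion.} The initial point has $F_0=1/\sigma_\mu>0$. Repeating the cycle defines a deterministic schedule with $k-t_k$ nondecreasing and $\chi\lesssim\Lambda n^{2/3}/\eta$. The cycles have bounded length, so $A_k^2+B_k^2$ grows exponentially, and $A_k$ is unbounded. By \eqref{l0}, the linear functionals $A$ and $B$ vanish on $\ker M$. Hence $\|\E Sw_k\|=\|Mx_k\|$ grows exponentially, which proves 1).

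For 2), use the same schedule and start at $w^*+\epsilon(u_\circ,0,0)$. On any fixed horizon, and for all small $\epsilon$, every possible iterate and every read vector stays in the neighborhood where the two instances agree. On that horizon $\E\|Sw_k\|^2\ge\epsilon^2\|Mx_k\|^2$, while $\dist(w_0,\Fix)\le\epsilon$. The horizon is arbitrary, so \eqref{ms} fails for every $C$.
\end{proof}

\begin{remark}
These networks have $\lambda_2\gtrsim n^{-2/3}$. Thus the exponent $1/2$ of $\lambda_2$ in Theorem~\ref{main} cannot be lowered either. Theorem~\ref{lower} concerns moments. It does not assert that individual sample paths diverge, and we leave open whether almost sure convergence alone persists for larger delays.
\end{remark}

\section{Conclusion}

On networks of bounded degree with fixed gains, ASDPD tolerates delays of order $n^{2/3}$ global iterations for every relaxation parameter a fixed distance below its delay-free bound. The delays may depend on the link and on the past, and the convergence is almost surely geometric. For the mean-square bound, the exponent cannot be increased. The obstruction is a large region without spare generation that is connected by a long path to a small region with flexible generation. Good connectivity removes this obstruction and gives a tolerance linear in $n$. Numerical constants, graphs of growing degree and the real-time variant of \cite{wang}, which is coupled to the physical grid, are not covered here.

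\end{document}
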